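\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Id}{\mathrm{Id}}

\title{Speed-Gradient Identification of FitzHugh--Nagumo Networks:\\
for Generic Parameters, Sustained Activity Replaces Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parameter estimation in a network of identical FitzHugh--Nagumo neurons, diffusively coupled along an arbitrary undirected graph. The membrane potentials are measured without noise, up to a common unknown gain. Rybalko and Fradkov proved that a filtered speed-gradient algorithm recovers the parameters if its regressor is persistently exciting and the coupling obeys a smallness bound. We show that for generic parameters the network supplies the necessary excitation by itself. We assume a dissipativity inequality, which holds at every coupling strength when the direct coupling of the recovery variables is nonnegative. We exclude finitely many values of one coupling ratio, and then finitely many values of the external current. In all remaining cases, from every initial state, either the network converges to an equilibrium or the estimates converge to the true parameters. In these cases persistent excitation is equivalent to the absence of equilibria in the limit set, and any nonconstant record of the potentials, however short, determines the parameters. An excitation criterion that also covers the excluded values is proved. A two-neuron example shows that exceptional currents do occur.
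\end{abstract}

\section{Introduction}

Networks of FitzHugh--Nagumo (FHN) units \citep{fitzhugh,nagumo} serve as models of collective neural activity, from chimera states \citep{omelchenko} to epileptic seizures \citep{gerster}. Before such a model can be compared with a recording, its parameters have to be estimated, usually from the membrane potentials alone. Convergence proofs for online estimators normally assume persistent excitation (PE) of a regressor. For an autonomous network this assumption is hard to verify. There is no probing signal to design, the regressor is generated by an attractor that may be chaotic, and a finite simulation cannot confirm an inequality required for all future times.

\citet{rf23} designed a filtered speed-gradient estimator for two FHN neurons and later extended it to arbitrary undirected networks \citep{rf25}. The main theorem of the latter paper is our starting point. It states that the estimates converge if the regressor is PE and the coupling strength satisfies $\sigma<\varepsilon b/r$, where $r$ bounds the quadratic form of the coupling. There PE is tested numerically, and the authors suggest that the neural dynamics may ensure it more widely. Bounded disturbances, which we do not consider, are the subject of \citet{rf26}.

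The closest result on excitation that we know is due to \citet{np26}. They treat a single neuron by dynamic regressor extension and mixing, keep track of the transient of the filters, and prove excitation when the voltage tends to a nonconstant periodic signal. Their argument uses that the cubic regressor is a function of the measured voltage. In a network this is lost, since $\sum y_k^3$ is not a function of $\sum y_k$ and the contributions of different neurons can cancel. Indeed, a network can oscillate forever while the estimator fails (Section~\ref{sec:ex}).

We prove that such cancellation is exceptional, for any number of neurons and any undirected graph. Assume the dissipativity inequality \eqref{diss}, which is weaker than the coupling bound above, and let one coupling ratio avoid a finite set determined by the graph. Then, for all but finitely many external currents, the unchanged algorithm of \citet{rf25} identifies the parameters along \emph{every} trajectory that does not converge to an equilibrium (Theorem~\ref{main}). Neither periodicity nor synchronization is assumed.

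The dynamical part of the proof is an invariance argument on the limit set. Excitation has been related to limit sets before, for example by \citet{dmi} and \citet{kurdila}. The main part is algebraic: for generic parameters, the summed potential of a nonconstant record satisfies no linear differential equation with constant coefficients. Here we use logarithmic differentials in the manner of \citet{ax} and \citet{rosenlicht}. Lemma~\ref{fast} is a variant, for several different cubic equations, of the independence theorems of \citet{hi} and \citet{npt}. Puiseux series were applied to invariant curves of planar Li\'enard systems by \citet{demina}.

\section{FHN network model}

For $k=1,\dots,N$ consider
\begin{equation}\label{fhn}
\begin{aligned}
\dot u_k&=u_k-\tfrac13u_k^3-v_k+I+\sigma\sum_jA_{kj}\bigl[B_{uu}(u_j-u_k)+B_{uv}(v_j-v_k)\bigr],\\
\dot v_k&=\varepsilon(u_k-a-bv_k)+\sigma\sum_jA_{kj}\bigl[B_{vu}(u_j-u_k)+B_{vv}(v_j-v_k)\bigr].
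\end{aligned}
\end{equation}
Here $\varepsilon,b,\sigma>0$. The number $a$, the known current $I$ and the four entries of $B$ are real. The graph is given by a symmetric matrix $A$ with nonnegative entries. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. The measurements are $y_k=cu_k$ with $c>0$, and the unknowns are $a,b,c,\varepsilon$.

Let $\one=(1,\dots,1)\T$ and introduce the commuting symmetric matrices
\begin{gather*}
M=\Id-\sigma B_{uu}L,\qquad K=\Id+\sigma B_{uv}L,\qquad E=\varepsilon\,\Id-\sigma B_{vu}L,\\
D=\varepsilon b\,\Id+\sigma B_{vv}L,\qquad H=KE .
\end{gather*}
With $g=I\one-Kv$ and $h=I+a/b$, system \eqref{fhn} implies
\begin{equation}\label{ug}
\dot u=Mu-\tfrac13u^3+g,\qquad \dot g=-D(g-h\one)-Hu,
\end{equation}
where powers of vectors are taken componentwise.

Put $S=\sum y_k$, $C=\sum y_k^3$ and $p=d/dt$. Summing over the nodes removes the coupling, and elimination of $\sum g_k$ gives
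\begin{equation}\label{sum}
P(p)S+\frac{p+\varepsilon b}{3c^2}\,C=Nc\varepsilon bh,\qquad P(p)=(p-1)(p+\varepsilon b)+\varepsilon .
\end{equation}
Equivalently, $\ddot S=\zeta\T\theta^*$, where
\[
\zeta=(\dot S,\dot C,S,C,1)\T,\qquad
\theta^*=\Bigl(1-\varepsilon b,\ -\frac1{3c^2},\ \varepsilon(b-1),\ -\frac{\varepsilon b}{3c^2},\ Nc\varepsilon(a+bI)\Bigr)\T .
\]
Following \citet{rf25}, fix $\tau_1,\tau_2>0$, let $\Lambda(p)=(\tau_1p+1)(\tau_2p+1)$, and define filtered signals by
\begin{equation}\label{filter}
\Lambda(p)x_3=S,\quad \Lambda(p)x_4=C,\quad x_1=\dot x_3,\quad x_2=\dot x_4,\quad y^*=\ddot x_3 .
\end{equation}
They are computed without differentiating the data. The regressor $z=(x_1,x_2,x_3,x_4,1)\T$ satisfies
\begin{equation}\label{reg}
\Lambda(p)z=\zeta,\qquad y^*=z\T\theta^*+\nu,\qquad \Lambda(p)\nu=0 .
\end{equation}

\begin{remark}
The initial state of the filters is arbitrary. The residual $\nu$ decays exponentially but need not vanish, and, like \citet{np26}, we keep it in the analysis.
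\end{remark}

\begin{remark}
The physical parameters are smooth functions of $\theta^*$:
\[
\varepsilon=1-\theta_1^*-\theta_3^*,\qquad b=\frac{1-\theta_1^*}{\varepsilon},\qquad c=\frac1{\sqrt{-3\theta_2^*}},\qquad a=\frac{\theta_5^*}{Nc\varepsilon}-bI .
\]
\end{remark}

\section{Identification of the FHN network}

The speed-gradient law with a symmetric positive definite gain $\Gamma$ is
\begin{equation}\label{law}
\dot\theta=-\Gamma z\,(z\T\theta-y^*).
\end{equation}
The regressor is PE if there are $T,\alpha>0$ such that $\int_t^{t+T}zz\T ds\ge\alpha\,\Id$ for all large $t$.

We assume that $D$ is positive definite, that is,
\begin{equation}\label{diss}
\varepsilon b+\sigma B_{vv}\lambda_N>0 .
\end{equation}
Define the coupling ratio $q=\sigma B_{vv}/(\varepsilon b)$. Call it \emph{resonant} if both of the following hold:
\begin{equation}\label{res}
q\lambda_N\notin\bigl(-\tfrac12,1\bigr),\qquad 1/q\in\Q\lambda_1+\dots+\Q\lambda_N .
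\end{equation}
In particular, $q$ is not resonant if $B_{vv}=0$, whatever the value of $\sigma$. Finally, let $\nu_1,\nu_2$ be a basis of real solutions of $\Lambda(p)\nu=0$, and put $\hat z=(z\T,\nu_1,\nu_2)\T$.

\begin{theorem}\label{main}
For every graph there is a finite, possibly empty, set $\mathcal Q$ of resonant ratios with the following property. Let \eqref{diss} hold and $q\notin\mathcal Q$. Then there is a finite set $\mathcal I\subset\R$, depending only on $A,B,\sigma,a,b,\varepsilon$, such that for $I\notin\mathcal I$ the statements below hold for all $c,\tau_1,\tau_2,\Gamma$ and all initial data of \eqref{fhn}, \eqref{filter}, \eqref{law}.
\begin{enumerate}
\item If $(u(t),v(t))$ does not converge to an equilibrium, then $\theta(t)\to\theta^*$.
\item The regressor is PE if and only if the $\omega$-limit set of $(u,v)$ contains no equilibrium. In this case $\theta(t)\to\theta^*$ exponentially.
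\item For any bounded interval $J\subset[0,\infty)$ of positive length, $\int_J\hat z\hat z\T dt$ is invertible if and only if $u$ is not constant. In this case $\theta^*$ consists of the first five entries of
\[
\Bigl(\int_J\hat z\hat z\T dt\Bigr)^{-1}\int_J\hat z\,y^*\,dt .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appB}. It uses the following criterion, which has no exceptional values and is proved in Appendix~\ref{appA}. Call a solution of \eqref{fhn} \emph{harmonic} if it is defined and bounded on $\R$ and $S(t)=s_0+s_1\cos(\omega t+\phi)$ for some constants. The case $s_1=0$ is allowed.

\begin{theorem}\label{crit}
Let \eqref{diss} hold. Then every trajectory of \eqref{fhn} is bounded for $t\ge0$. Let $\Omega$ be its $\omega$-limit set.
\begin{enumerate}
\item If some solution in $\Omega$ is not harmonic, then $\theta(t)\to\theta^*$.
\item The regressor is PE if and only if no solution in $\Omega$ is harmonic. In this case the convergence is exponential.
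\item If $\dot S\in L^2(0,\infty)$, then the initial estimates $\theta(0)$ for which $\theta(t)\to\theta^*$ lie in an affine hyperplane.
\end{enumerate}
\end{theorem}

\begin{remark}
The constant $r$ of \citet{rf25} is at least $-B_{vv}\lambda_N$, as one sees by evaluating their quadratic form at zero potentials. Hence their bound $\sigma r<\varepsilon b$ implies \eqref{diss}, and item~2 of Theorem~\ref{crit} contains their theorem. If \eqref{diss} is strictly reversed, the network has unbounded solutions (Proposition~\ref{bounded}).
\end{remark}

\begin{remark}
Item~1 of Theorem~\ref{main} also applies where PE fails, for example to a trajectory that approaches a homoclinic loop. Its hypothesis cannot be omitted: if the network comes to rest exponentially, the law \eqref{law} fails for almost every $\theta(0)$, by item~3 of Theorem~\ref{crit}. A nonconstant transient is then still covered by item~3 of Theorem~\ref{main}. Inverting a Gram matrix is a standard device \citep{ag}; the content of that item is the invertibility.
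\end{remark}

\begin{corollary}\label{cor}
Let \eqref{diss} hold, $q\notin\mathcal Q$ and $I\notin\mathcal I$. If the Jacobian at each equilibrium has an eigenvalue with positive real part, then $\theta(t)\to\theta^*$ for almost every initial state of the network. If all these eigenvalues have positive real parts, the convergence is exponential for every initial state other than an equilibrium.
\end{corollary}

\begin{proof}
There are finitely many equilibria (Proposition~\ref{bounded}). In the first case, the points whose forward orbits stay near an equilibrium lie on its center-stable manifold, which has positive codimension \citep[Theorem~III.7]{shub}. The preimages of this null set under the time-$n$ maps, $n\in\mathbb N$, are null and cover the basin of the equilibrium. In the second case each equilibrium is a source, so it belongs to the limit set of no other trajectory. Apply Theorem~\ref{main}.
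\end{proof}

\section{Examples}\label{sec:ex}

Suppose that
\begin{equation}\label{signs}
b<1,\qquad B_{uu},B_{uv}\ge0,\qquad 0\le B_{vv}\le-B_{vu}.
\end{equation}
Then \eqref{diss} holds. By \eqref{ug}, equilibria satisfy $u^3/3-Gu=h\one$ with $G=M-D^{-1}KE$. Since $M\le\Id\le K$ and $E>D$, the matrix $G$ is negative definite, so the left side is strictly monotone in $u$. The equilibrium is therefore unique. It has $u=u_*\one$, where $u_*^3/3+(1/b-1)u_*=h$. In an eigenbasis of $L$ the Jacobian splits into $2\times2$ blocks. Their determinants are the eigenvalues of $D(u_*^2\Id-G)>0$, and their traces are
\begin{equation}\label{trace}
1-u_*^2-\varepsilon b-\sigma(B_{uu}+B_{vv})\lambda_j .
\end{equation}

Both experiments of \citet{rf25} satisfy \eqref{signs}. They use a simple graph with five nodes, so $\lambda_N\le5$, and $\sigma=0.05$. In the first, $(a,b,\varepsilon)=(-0.7,0.8,0.08)$, $B_{uu}=B_{vv}=\sin0.1$ and $B_{uv}=-B_{vu}=\cos0.1$, so $0\le q\lambda_N<0.4$. In the second, $(a,b,\varepsilon)=(-0.525,0.6,0.06)$, $B_{uu}=1$ and the other entries of $B$ vanish, so $q=0$. Neither ratio is resonant. For $I\in[0.51,1.24]$ we have $|u_*|\le0.8$ in both cases, and all the traces \eqref{trace} are positive. Thus, for all but finitely many currents in this interval, PE holds and the estimates converge exponentially from every nonequilibrium state.

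Now keep the second choice of $a,b,\varepsilon,B$, but take any graph and any $\sigma>0$. The trace with $\lambda_1=0$ is positive for $I\in[0,1.8]$. For all but finitely many such currents the estimates converge from almost every initial state.

Exceptional currents do exist. Let $N=2$ and $I=-a/b$, so that $h=u_*=0$. Choose parameters satisfying \eqref{signs} with both traces \eqref{trace} positive. The plane $u_1+u_2=0$, $v_1+v_2=2I$ is invariant. Its nonequilibrium trajectories stay away from the only equilibrium, which is a source. Yet $S\equiv0$ on them, so identification fails for almost every $\theta(0)$.

For two neurons this is the only exception to the first two items of Theorem~\ref{main}.

\begin{proposition}\label{two}
Let $N=2$, let \eqref{diss} hold, and let $I\ne-a/b$. Then items 1 and 2 of Theorem~\ref{main} hold, with no further restriction on $q$.
\end{proposition}

\begin{proof}
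By Lemma~\ref{reduce} it suffices to show that $u$ is constant on each harmonic solution. Put $s=u_1+u_2$ and $\Delta=u_1-u_2$. Then
\[
m:=u_1^3+u_2^3=\tfrac14s(s^2+3\Delta^2),\qquad n:=u_1^3-u_2^3=\tfrac14\Delta(3s^2+\Delta^2).
\]
If $s$ is constant, so is $m$, by \eqref{sum} and boundedness. The value $s=0$ would give $m=0$ and $h=0$. Hence $s\ne0$, and $\Delta$ is constant.

Otherwise $s$, and by \eqref{sum} also $m$, is a linear combination of $1,X,X^{-1}$, where $X=e^{i\omega t}$ does occur in $s$. So $\Delta^2=(4m/s-s^2)/3$ is rational in $X$, and $\Delta^2\sim-s^2/3$ as $X\to\infty$. Thus $n$ has exact order $X^3$. By \eqref{ug}, $(p+\varepsilon b+\sigma B_{vv}\lambda_2)n$ is a linear combination of $\Delta,\dot\Delta,\ddot\Delta$. This identity between algebraic functions of $X$ persists under analytic continuation. Comparing the terms in $X^3$ gives $3i\omega+\varepsilon b+\sigma B_{vv}\lambda_2=0$, which is impossible.
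\end{proof}

\section{Conclusion}

Under the dissipativity condition \eqref{diss}, and apart from finitely many coupling ratios and currents, the speed-gradient algorithm identifies an FHN network whenever the network does not come to rest. This turns the excitation hypothesis into a question about equilibria, which in the examples above is settled by linearization.

Two questions remain open. We do not know whether $\mathcal Q$ can always be taken empty; Remark~\ref{ring} shows where our method needs nonresonance. Also, the proof does not list the set $\mathcal I$. In particular, we have not decided whether the single value $I=1$ used in the five-node experiments belongs to it.

\appendix

\section{The speed-gradient law and the limit set}\label{appA}

In this appendix $|\cdot|$ is the Euclidean norm, and the $c_i$ are positive constants independent of the solution.

\begin{proposition}\label{bounded}
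Under \eqref{diss}, all solutions of \eqref{fhn} are bounded for $t\ge0$, and there are finitely many equilibria. If $\varepsilon b+\sigma B_{vv}\lambda_N<0$, some solutions are unbounded.
\end{proposition}

\begin{proof}
Let $d$ be the least eigenvalue of $D$, and let $W=(|u|^2+|v|^2)/2$. Then
\[
\dot W\le-\frac{|u|^4}{3N}-d|v|^2+c_1\bigl(|u|^2+|u||v|+|u|+|v|\bigr).
\]
Hence solutions exist for all $t\ge0$. If $d>0$, Young's inequality gives $\dot W\le-c_2W+c_3$, and boundedness follows. At an equilibrium $v$ is then determined by $u$, and $u^3=3(M-D^{-1}H)u+3h\one$. The quotient of $\C[u]$ by these equations is spanned by the monomials of degree at most two in each variable. So there are finitely many solutions.

Let $d=-\gamma<0$. Take $u(0)=0$ and let $v(0)$ be an eigenvector of $D$ for $d$, of length $R\ge1$. Put $m(t)=\max_{s\le t}e^{-\gamma s}|v(s)|$. The first equation of \eqref{fhn} gives
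\[
\tfrac12\tfrac{d}{dt}|u|^2\le-|u|^4/(3N)+c_4|u|(1+|u|+|v|),
\]
so $|u(t)|\le c_5(e^{\gamma t}m(t))^{1/3}$. Variation of constants in $\dot v=-Dv+Eu-\varepsilon a\one$ yields $|e^{-\gamma t}v(t)-v(0)|\le c_6m(t)^{1/3}$. For large $R$ this implies first $m(t)\le2R$ and then $|v(t)|\ge Re^{\gamma t}/2$.
\end{proof}

Call a solution \emph{degenerate} if the five components of $\zeta$ are linearly dependent. Solutions are analytic, so dependence on any interval suffices.

\begin{lemma}\label{deg}
On a degenerate solution, $Q(p)S=0$ for some nonzero polynomial $Q$. A solution bounded on $\R$ is degenerate if and only if it is harmonic.
\end{lemma}

\begin{proof}
Let $(r_1p+r_3)S+(r_2p+r_4)C+r_5=0$ with $r\in\R^5\setminus\{0\}$. Eliminating $C$ by \eqref{sum}, we find that $Q_0(p)S$ is constant, where
\[
Q_0=3c^2(r_2p+r_4)P-(p+\varepsilon b)(r_1p+r_3).
\]
The quadratic $P$ is coprime to $p+\varepsilon b$, since $P(-\varepsilon b)=\varepsilon$. So $Q_0=0$ would force $r_1=r_3=0$, then $r_2=r_4=0$, and then $r_5=0$. Hence we may take $Q=pQ_0$.

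The real polynomial $Q_0$ has degree at most three, so it has at most one pair of nonzero imaginary roots. A degenerate solution bounded on $\R$ is therefore harmonic. Conversely, on a harmonic solution $C$ is the unique solution of \eqref{sum} that is bounded on $\R$. All components of $\zeta$ then lie in the span of $1,\cos\omega t,\sin\omega t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{crit}]
The joint state of \eqref{fhn} and \eqref{filter} is bounded by Proposition~\ref{bounded}. So every sequence $t_n\to\infty$ has a subsequence along which this state converges. Then $z(t_n+\cdot)\to z_\infty$ locally uniformly on $[0,\infty)$, and $\Lambda(p)z_\infty=\zeta_\infty$, where $\zeta_\infty$ belongs to a solution in $\Omega$. Every solution in $\Omega$ arises in this way. If that solution is not harmonic, then applying $\Lambda(p)$ and Lemma~\ref{deg} shows that
\begin{equation}\label{indep}
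r\T z_\infty=0\text{ on }[0,1]\quad\Longrightarrow\quad r=0 .
\end{equation}

1. Put $e=\theta-\theta^*$ and $V=e\T\Gamma^{-1}e$. By \eqref{reg},
\[
\dot e=-\Gamma z(z\T e-\nu),\qquad \dot V\le-(z\T e)^2+\nu^2 .
\]
Therefore $V$ has a finite limit, and $z\T e$ and $\dot e$ belong to $L^2$. Choose $t_n$ leading to a solution that is not harmonic, with $e(t_n)\to e_\infty$. Then $e(t_n+\cdot)\to e_\infty$ uniformly on $[0,1]$, and $e_\infty\T z_\infty=0$ there. By \eqref{indep}, $e_\infty=0$. Hence $V\to0$.

2. If PE fails, there are $t_n\to\infty$ and unit vectors $r_n$ with $\int_{t_n}^{t_n+1}(r_n\T z)^2dt\to0$. Passing to the limit contradicts \eqref{indep}, unless $\Omega$ contains a harmonic solution.

Conversely, let $t_n$ lead to a harmonic solution, and choose a unit vector $r$ with $r\T\zeta_\infty=0$. Then $r\T z_\infty$ is annihilated by $\Lambda(p)$, so it tends to zero. For any $T$, the integral of $(r\T z)^2$ over $[t_n+s,t_n+s+T]$ becomes arbitrarily small when first $s$ and then $n$ is taken large. So PE fails.

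If $z$ is bounded and PE, the equation $\dot e=-\Gamma zz\T e$ is uniformly exponentially stable \citep{anderson}. The input $\Gamma z\nu$ decays exponentially, and hence so does $\theta-\theta^*$.

3. Since $\Lambda(p)x_1=\dot S$, we have $x_1\in L^2$. Differences of solutions of \eqref{law} satisfy $\dot e=-\Gamma zz\T e$. Let $e(t_0)$ be the first column of $\Gamma$. Then $\int_{t_0}^\infty(z\T e)^2dt\le\Gamma_{11}/2$. The first entry of $\Gamma^{-1}e$ equals $1$ at $t_0$ and has derivative $-x_1z\T e$. For large $t_0$ it stays above $1/2$, by the Cauchy--Schwarz inequality. Thus the solutions $e$ that tend to zero form a proper subspace.
\end{proof}

\begin{lemma}\label{reduce}
If \eqref{diss} holds and $u$ is constant on every harmonic solution, then items 1 and 2 of Theorem~\ref{main} hold.
\end{lemma}

\begin{proof}
If $u$ is constant, then $\dot v=-Dv+\mathrm{const}$, and a solution of this equation that is bounded on $\R$ is constant. So the harmonic solutions are exactly the equilibria. The set $\Omega$ is connected and there are finitely many equilibria. Hence $\Omega$ consists of equilibria only if the trajectory converges to one. Apply Theorem~\ref{crit}.
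\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

Let $\Bbbk_0\subset\C$ be the algebraic closure of the field generated by $\varepsilon,b,\sigma$ and the entries of $A$ and $B$. This field is countable. The theorem follows from the next statement.

\begin{proposition}\label{rigid}
Let \eqref{diss} hold, let $q$ be nonresonant, and let $h\notin\Bbbk_0$. If a local holomorphic solution of \eqref{ug} satisfies $Q(p)\sum_ku_k=0$ for a nonzero $Q\in\C[p]$, then $u$ is constant.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main} from Proposition~\ref{rigid}]
Fix the graph. Among the tuples $(B,\sigma,a,b,\varepsilon,I)$ with $\sigma,b,\varepsilon>0$ and \eqref{diss}, let $\mathcal B$ be the set of those for which \eqref{fhn} has a degenerate real solution with nonconstant $u$. Degeneracy does not depend on $c$, so take $c=1$.

The function $r\T\zeta$ is a polynomial in $r$, the state and the parameters. It vanishes along a solution exactly when all its Lie derivatives vanish at the initial point. By Hilbert's basis theorem this is a finite system of polynomial equations in all these variables. The same is true of the condition $\dot u\equiv0$. By the Tarski--Seidenberg theorem, $\mathcal B$ is semialgebraic.

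Let $\mathcal I$ be the fiber of $\mathcal B$ over $(B,\sigma,a,b,\varepsilon)$. If $q$ is nonresonant, Lemma~\ref{deg} and Proposition~\ref{rigid} give $\mathcal I\subset\Bbbk_0-a/b$. A countable semialgebraic subset of $\R$ is finite, so $\mathcal I$ is finite. Let $\mathcal Q$ be the set of ratios $q$ of the tuples whose fiber is infinite, that is, contains an interval. It is semialgebraic and is contained in the countable set of resonant ratios. So it is finite too.

If $q\notin\mathcal Q$ and $I\notin\mathcal I$, then $u$ is constant on every degenerate solution. Items 1 and 2 follow from Lemmas~\ref{deg} and~\ref{reduce}. Since $\Lambda(p)\hat z=(\zeta\T,0,0)\T$ and $\nu_1,\nu_2$ form a basis of the kernel of $\Lambda(p)$, the components of $\hat z$ are dependent on $J$ exactly when the solution is degenerate. This happens exactly when $u$ is constant. By \eqref{reg}, $y^*$ is a linear combination of these components whose first five coefficients are $\theta^*$. This proves item~3.
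\end{proof}

The idea behind Proposition~\ref{rigid} is that a transcendental $h$ is large for a suitable non-archimedean absolute value. For large $h$, system \eqref{ug} is slow--fast. Its fast part is a set of uncoupled cubic equations, its slow part is linear, and its turning points are governed by an Abel equation. The next three lemmas treat these limiting systems. Two further lemmas make the passage to the limit exact.

\begin{lemma}\label{fast}
Let $(\F,\partial)$ be an algebraically closed differential field of characteristic zero with field of constants $\K$. Let $\xi_1,\dots,\xi_n\in\F\setminus\K$ satisfy $\partial\xi_k=f_k-\xi_k^3$ with $f_k\in\K\setminus\{0\}$. If $\xi_j\ne\pm\xi_k$ for $j\ne k$, then the $\xi_k$ are algebraically independent over $\K$.
\end{lemma}

\begin{proof}
We work with K\"ahler differentials of $\F$ over $\K$. By \citet[Proposition~4]{rosenlicht}, if $\beta_i\in\K$ are linearly independent over $\Q$ and $\sum\beta_i\,dw_i/w_i=0$, then every $w_i$ is algebraic over $\K$. Expand arbitrary coefficients $\beta_i\in\K$ in a basis of the additive group they generate. It follows that for every field automorphism $\chi$ of $\K$,
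\begin{equation}\label{conj}
\sum\beta_i\frac{dw_i}{w_i}=0\quad\Longrightarrow\quad\sum\chi(\beta_i)\frac{dw_i}{w_i}=0 .
\end{equation}

Suppose that the $\xi_k$ are algebraically dependent. Then the nonzero forms $\omega_k=d\xi_k/(f_k-\xi_k^3)$ are linearly dependent over $\F$. Take a relation $\sum_{k\in J}c_k\omega_k=0$ with minimal support $J$ and with one coefficient equal to $1$. Then $|J|\ge2$. The Lie derivative $x\,dy\mapsto\partial x\,dy+x\,d(\partial y)$ annihilates each $\omega_k$. Applying it to the relation gives $c_k\in\K$, by minimality.

Let $r_k^3=f_k$, and let $\varpi$ be a primitive cube root of unity. Partial fractions give
\[
\omega_k=-\frac{r_k}{3f_k}\sum_{j=0}^2\varpi^{j}\frac{d\xi_k}{\xi_k-\varpi^jr_k},\qquad
\xi_k\omega_k=-\frac{r_k^2}{3f_k}\sum_{j=0}^2\varpi^{2j}\frac{d\xi_k}{\xi_k-\varpi^jr_k}.
\]
The algebraically closed field $\K$ has an automorphism with $\chi(\varpi)=\varpi^2$. By \eqref{conj} we obtain a second relation $\sum_{k\in J}c_k'\xi_k\omega_k=0$, with nonzero $c_k'\in\K$. By minimality it is proportional to the first. Hence $\xi_j=\beta\xi_k$ for some $j\ne k$ and some nonzero $\beta\in\K$. Differentiating gives $f_j-\beta^3\xi_k^3=\beta(f_k-\xi_k^3)$. So $\beta=\pm1$, a contradiction.
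\end{proof}

\begin{lemma}\label{zero}
Let \eqref{diss} hold, let $q$ be nonresonant, and put $d_j=\varepsilon b(1+q\lambda_j)$. Every nonconstant function $\varphi(t)=1+\sum_jc_je^{-d_jt}$ with $c_j\in\C$ has a simple complex zero.
\end{lemma}

\begin{proof}
Suppose not. Then $\psi=\dot\varphi^2/\varphi$ is entire. By \citet{ritt}, an entire quotient of two exponential sums with constant coefficients is again such a sum. Call $s$ the exponent of $e^{-st}$, and order $\C$ lexicographically by real and imaginary parts. Least exponents add under multiplication, and so do greatest exponents.

Let $d_-\le d_+$ be the least and greatest nonzero exponents of $\varphi$. They are positive by \eqref{diss}. The least and greatest exponents of $\psi$ are $2d_-$ and $d_+$. Hence $\max d_j\ge2\min d_j$, which is the first condition in \eqref{res}. So the second condition fails. As $d_j=\varepsilon bq(1/q+\lambda_j)$, there is then a $\Q$-linear map $\pi:\C\to\Q$ with $\pi(d_j)=1$ for all $j$.

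Consider the exponential sums with exponents in the group generated by those of $\varphi$ and $\psi$. They form a ring of Laurent polynomials, so factorization is unique. The rule $e^{-st}\mapsto\pi(s)e^{-st}$ defines a derivation $\mathcal E$ of this ring, and $\varphi-\mathcal E\varphi=1$. Therefore $\varphi$ has no repeated factor. Since it divides $\dot\varphi^2$, it divides $\dot\varphi$. The quotient has least exponent $d_->0$ and greatest exponent $0$, which is absurd.
\end{proof}

\begin{lemma}\label{abel}
Let $\K$ be algebraically closed of characteristic zero, and let $\alpha\in\K\setminus\{0\}$. The equation $\alpha\,dw/dT=T-w^3$ has no solution algebraic over $\K(T)$.
\end{lemma}

\begin{proof}
Compare leading terms of Puiseux series. At a place over $T=\infty$, an algebraic solution has $w\sim\beta T^{1/3}$ with $\beta^3=1$. At a pole over a finite point $T_0$, it has $w^2\sim\alpha/(2(T-T_0))$.

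In particular $w$ is not rational, so it has a conjugate $w_1\ne w$, which is also a solution. The difference $\Delta=w-w_1$ satisfies
\[
\frac{\alpha}{\Delta}\frac{d\Delta}{dT}=-(w^2+ww_1+w_1^2).
\]
Over $T=\infty$ the left side is $O(1/T)$. So $w$ and $w_1$ have different leading coefficients, and $\Delta$ has a pole at every such place. Consequently $\Delta$ vanishes at a place over some finite $T_0$, like $(T-T_0)^s$ with rational $s>0$. The left side is then asymptotic to $\alpha s/(T-T_0)$. So $w$ has a pole there, and $w_1\sim w$. The right side is therefore asymptotic to $-3\alpha/(2(T-T_0))$. This gives $s=-3/2$, a contradiction.
\end{proof}

From now on, absolute values are non-archimedean, with residue field of characteristic zero. We write $\|x\|=\max|x_i|$, and a bar denotes the residue of an element of absolute value at most one. An absolute value extends to every field extension.

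Let $\K$ be an algebraically closed field with a nontrivial absolute value, valuation ring $\mathcal O$ and residue field $\Bbbk$. Let $\F\supset\K$ be an algebraically closed field. The \emph{locus} over $\K$ of a tuple $x$ in $\F$ is the set of $\K$-points satisfying all polynomial relations of $x$ over $\K$. Given an extension of the absolute value to $\F$, call $x$ a \emph{Gauss tuple} over $\K$ if
\[
\|x\|\le1,\qquad \operatorname{trdeg}\Bbbk(\bar x)/\Bbbk=\operatorname{trdeg}\K(x)/\K .
\]
Its \emph{residual locus} is the locus of $\bar x$ over $\Bbbk$. The next two lemmas are consequences of standard valuation theory.

\begin{lemma}\label{der}
Let $x$ be a Gauss tuple, and let $\F_1$ be the algebraic closure of $\K(x)$ in $\F$. Then $|\F_1|=|\K|$, and the residue field of $\F_1$ is algebraic over $\Bbbk(\bar x)$. If $\partial$ is a derivation of $\F$ vanishing on $\K$, then
\[
|\partial w|\le|w|\,\|\partial x\|\qquad(w\in\F_1).
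\]
In particular, if $\|\partial x\|\le1$, then $\bar\partial\bar w=\overline{\partial w}$ defines a derivation from the residue field of $\F_1$ to that of $\F$.
\end{lemma}

\begin{proof}
Choose entries $y_1,\dots,y_r$ of $x$ whose residues form a transcendence basis of $\Bbbk(\bar x)$. They form a transcendence basis of $\F_1$, and the absolute value of a polynomial in $y$ is the largest absolute value of its coefficients. So $\K(y)$ has residue field $\Bbbk(\bar y)$ and the divisible value group $|\K^*|$. This gives the first two claims.

Let $\partial_i=\partial/\partial y_i$. Since $\partial w=\sum\partial_iw\,\partial y_i$, it suffices to prove $|\partial_iw|\le|w|$. This is clear for polynomials in $y$. It follows for $\K(y)$ and for its completion $\F_0$. The finite extension $\F_0(w)$ has ramification index one, and it has no defect because the residue characteristic is zero (Ostrowski's theorem). So it is unramified. It thus has an orthonormal basis $1,\beta,\dots,\beta^{n-1}$, where the minimal polynomial $\Pi=\sum\pi_jX^j$ of $\beta$ has $|\pi_j|\le1$ and $|\Pi'(\beta)|=1$. Then $\partial_i\beta=-\sum(\partial_i\pi_j)\beta^j/\Pi'(\beta)$ has absolute value at most one. Expanding $w$ in this basis proves the bound.
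\end{proof}

\begin{lemma}\label{norm}
Let $x,w$ be tuples in $\F$, with $x$ possibly empty. Suppose that the locus of $(x,w)$ over $\K$ has a point $(x^0,w^0)$ with $\|x^0\|\le1$. Then there are $R\in\K$ with $1\le|R|\le\max(1,\|w^0\|)$ and an extension of the absolute value to $\F$ such that:
\begin{enumerate}
\item $(x,w/R)$ is a Gauss tuple, and each point of its residual locus is the residue of a point of its locus;
\item either $R=1$, or $|R|>1$ and the residual locus has no point whose $w$-part is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two known facts.

(a) Let $Z\subset\K^n$ be irreducible of dimension $r$, with ideal $\mathfrak a$. The set $\bar Z$ of residues of points of $Z\cap\mathcal O^n$ is the zero set of the reduction of $\mathfrak a\cap\mathcal O[X]$. It is empty or of pure dimension $r$. This is \citet[\S II.8]{mumford}, read in an affine chart.

(b) The image of a closed subvariety of $(\K^*)^n$ under coordinatewise $\log|\cdot|$ is the set of points with coordinates in $\log|\K^*|$ of a finite union of closed polyhedra. These polyhedra are defined by inequalities with rational coefficients and constant terms in $\log|\K^*|$ \citep[Theorems~3.2.3 and~3.3.5]{ms}.

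Minimize $\max(1,\|w^1\|)$ over the points $(x^1,w^1)$ of the locus with $\|x^1\|\le1$. By (b), applied to each pattern of zero coordinates, this amounts to finitely many linear programs over the divisible group $\log|\K^*|$. So the minimum is attained. Write it as $|R|$, taking $R=1$ if it equals one.

Let $Z$ be the locus of $(x,w/R)$, and let $r$ be its dimension. Then $\bar Z$ is nonempty. If $|R|>1$, minimality shows that no point of $\bar Z$ has zero $w$-part. A component of $\bar Z$ defines a prime ideal of $\mathcal O[x,w/R]$. By Chevalley's extension theorem, this ideal is the center of a valuation of $\K(x,w)$ extending that of $\K$. The residual locus is then the chosen component, which has dimension $r$ by (a). As in the first paragraph of the previous proof, the value group is $|\K^*|$. So the valuation is an absolute value, and we extend it to $\F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rigid}]
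Choose $\ell$ with $\ell^3=3h$, and put $u=\ell\xi$, $g=hf$ and $\mu=\ell/h$. System \eqref{ug} becomes
\begin{equation}\label{sf}
\mu\dot\xi=f-\xi^3+\mu M\xi,\qquad \dot f=-D(f-\one)-\mu H\xi .
\end{equation}
Since $\mu^3=3/h^2$, the number $\mu$ is transcendental over $\Bbbk_0$. Extend the $\mu$-adic absolute value of $\Bbbk_0(\mu)$ to $\C$, and let $\Bbbk\supset\Bbbk_0$ be the residue field. Thus $0<|\mu|<1$, and the entries of $M,D,H$ have absolute value at most one and are their own residues. Let $\F$ be an algebraic closure of the field of germs $\C(\xi,f)$. The derivation $d/dt$ extends to it uniquely. Let $\F_1\subset\F$ be the algebraic closure of $\C(f)$.

\medskip\noindent\emph{Step 1: choice of scales.}
Apply Lemma~\ref{norm} over $\C$ to $w=f$, with $x$ empty. It gives a number $R_1$ and an absolute value, of which we keep the restriction to $\F_1$. Let $\Bbbk_1$ be the residue field of $\F_1$. Apply the lemma again, now over $\F_1$, to $w=\xi/R_1^{1/3}$, taking $R_1^{1/3}=1$ if $R_1=1$. It gives $R_2$ and an absolute value on $\F$. Since $|\F_1|=|\C|$, we may multiply $R_2$ by an element of absolute value one so that $R_2\in\C$.

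Put $\varrho=R_1^{1/3}R_2$, $\Xi=\xi/\varrho$, $\Phi=f/R_1$ and $\partial=\mu\varrho^{-2}\,d/dt$. Transcendence degrees add in towers, so $(\Phi,\Xi)$ is a Gauss tuple over $\C$. By \eqref{sf},
\begin{equation}\label{scaled}
\partial\Xi=R_2^{-3}\Phi-\Xi^3+\mu\varrho^{-2}M\Xi,\qquad
\dot\Phi=-D(\Phi-R_1^{-1}\one)-\mu\varrho R_1^{-1}H\Xi .
\end{equation}
Hence $\|\partial\Xi\|\le1$ and $\|\partial\Phi\|<1$. By Lemma~\ref{der}, $\partial$ induces a derivation $\bar\partial$ of the residue field of $\F$. It vanishes on $\Bbbk(\bar\Phi)$, and therefore on the algebraic extension $\Bbbk_1$.

\medskip\noindent\emph{Step 2: $R_1=R_2=1$.}
Suppose that $|R_2|>1$. Then $\bar\partial\bar\Xi=-\bar\Xi^3$. So the ideal of relations of $\bar\Xi$ over $\Bbbk_1$ is stable under the vector field $-\sum X_k^3\,\partial/\partial X_k$. Let $X^0$ be a point of its zero set. By Taylor's formula, the ideal vanishes on the formal trajectory
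\[
X_k(s)=X_k^0\bigl(1+2(X_k^0)^2s\bigr)^{-1/2}.
\]
These functions are algebraic over $\Bbbk_1(s)$ and vanish at every place over $s=\infty$. So the origin lies in the locus of $\bar\Xi$, contrary to Lemma~\ref{norm}. Thus $R_2=1$.

Now $|\varrho/R_1|\le1$. By \eqref{scaled}, $\|\dot\Phi\|\le1$, and the residue of $\dot\Phi$ is $-D(\bar\Phi-X^*)$, where $X^*$ is the residue of $R_1^{-1}\one$. Apply Lemma~\ref{der} to $\Phi$ and $d/dt$. It shows that the ideal $\mathfrak p$ of relations of $\bar\Phi$ over $\Bbbk$ is stable under the vector field $-D(X-X^*)$.

Use coordinates centered at $X^*$ that diagonalize $D$. The vector field multiplies the monomial with exponents $n_j$ by $-\sum n_jd_j$. As all $d_j$ are positive, this factor vanishes only for the constant monomial. A stable ideal contains the eigencomponents of each of its elements. So $\mathfrak p$ contains the values of its elements at $X^*$, and these values must be zero. Thus $X^*$ lies in the zero set $Z$ of $\mathfrak p$. If $|R_1|>1$, then $X^*=0$, again contrary to Lemma~\ref{norm}.

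Hence $R_1=1$, $\Phi=f$, $\Xi=\xi$ and $\one\in Z$. In particular,
\begin{equation}\label{nopair}
\bar f_j+\bar f_k\ne0\qquad\text{for all }j,k,\text{ including }j=k .
\end{equation}

\medskip\noindent\emph{Step 3: $\xi$ is algebraic over $\C(f)$.}
We have $\bar\partial\bar\xi_k=\bar f_k-\bar\xi_k^3$, and the $\bar f_k$ are nonzero constants of $\bar\partial$. Suppose that $\xi$ is not algebraic over $\C(f)$. Since $\xi$ is a Gauss tuple over $\F_1$, some $\bar\xi_k$ is transcendental over $\Bbbk_1$, and then $\bar\partial\bar\xi_k\ne0$. An equality $\bar\xi_j=-\bar\xi_k$ would contradict \eqref{nopair}. By Lemma~\ref{fast}, the distinct nonconstant elements among the $\bar\xi_k$ are algebraically independent over the constants.

Rewrite $Q(p)\sum\xi_k=0$ in terms of $\partial$, divide by a coefficient of largest absolute value, and take residues. This gives $Q_1(\bar\partial)\sum\bar\xi_k=0$ with a nonzero polynomial $Q_1$ over $\Bbbk$. For nonconstant $\bar\xi_k$, the element $Q_1(\bar\partial)\bar\xi_k$ is a polynomial in $\bar\xi_k$ of degree $2\deg Q_1+1$, with constant coefficients. Equal terms of the sum combine with positive integer multiplicities. We have obtained a nontrivial algebraic relation, a contradiction. So $\F=\F_1$.

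\medskip\noindent\emph{Step 4: a simple turning point.}
If $f$ is constant, then $\F=\C$ and the proof is complete. Suppose that it is not. Then $\dim Z\ge1$. We claim that there are $X^0\in Z$ and an index $k$ with
\begin{equation}\label{turn}
X_k^0=0,\qquad \bigl(D(X^0-\one)\bigr)_k\ne0 .
\end{equation}
The ideal $\mathfrak p$ is defined over a countable algebraically closed extension of $\Bbbk_0$, and this field embeds in $\C$ over $\Bbbk_0$. By the Nullstellensatz, it suffices to prove the claim for the resulting complex variety. That variety has a point $X^1\ne\one$. By the stability of $\mathfrak p$, it contains $\one+e^{-Dt}(X^1-\one)$ for all $t\in\C$. Some coordinate of this curve is nonconstant, and by Lemma~\ref{zero} it has a simple zero. This proves \eqref{turn}.

By Lemma~\ref{norm}, $X^0$ is the residue of a point $f^0$ of the locus of $f$ over $\C$.

\medskip\noindent\emph{Step 5: rescaling at the turning point.}
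Choose $\eta\in\C$ with $\eta^5=\mu$, and put $\alpha=-(D(f-\one))_k$. At $f^0$ this affine function takes a value of absolute value one, so $\alpha\ne0$. Also $|f_k^0|<1$. Apply Lemma~\ref{norm} over $\C$ to $x=(f,1/\alpha)$ and $w=f_k/\eta^3$, using the point given by $f^0$. We get a number $R$ and a new extension of the absolute value from $\C$ to $\F$, which we use from now on. Put $\rho=\eta^3R$ and $T=f_k/\rho$. Then $(f,1/\alpha,T)$ is a Gauss tuple, $|\alpha|=1$, and
\[
|\eta|^3\le|\rho|<1 .
\]

Let $m=\max(1,\|\xi\|)$. By \eqref{sf}, $\|\dot f\|\le m$. So the time derivative of the Gauss tuple has norm at most $m/|\rho|$. By Step~3, Lemma~\ref{der} applies to every $\xi_j$, and it gives
\begin{equation}\label{est}
|\mu\dot\xi_j|\le|\eta|^2m\,|\xi_j| .
\end{equation}
The first equation of \eqref{sf} now yields $\|\xi\|^3\le m^2$. Hence $m=1$.

The derivation $\partial_*=\rho\,d/dt$ therefore induces a derivation $\bar\partial_*$ of the residue field of $\F$. By the second equation of \eqref{sf},
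\[
\bar\partial_*\bar f=0,\qquad \bar\partial_*\bar T=\bar\alpha\ne0 .
\]
Let $\K_*$ be the algebraic closure of $\Bbbk(\bar f)$ in this residue field. It contains $\bar\alpha$, and $\bar\partial_*$ vanishes on it. So $\bar T$ is transcendental over $\K_*$. The residual locus of $(f,1/\alpha,T)$ is then a product with the $T$-axis, and it has points with $T=0$. By Lemma~\ref{norm}, $R=1$, that is, $\rho=\eta^3$.

By \eqref{est}, the $k$th component of the first equation of \eqref{sf} gives
\[
|\xi_k|^3\le\max\bigl(|\eta|^3,\ |\eta|^2|\xi_k|,\ |\eta|^5\bigr).
\]
Hence $w=\xi_k/\eta$ has $|w|\le1$. Divided by $\eta^3$, the same equation reads
\[
\partial_*w=T-w^3+\eta^2(M\xi)_k .
\]
By Lemma~\ref{der}, $\bar w$ is algebraic over $\K_*(\bar T)$. Taking residues, we obtain $\bar\alpha\,d\bar w/d\bar T=\bar T-\bar w^3$. This contradicts Lemma~\ref{abel}. So $f$ is constant, and hence so is $u$.
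\end{proof}

\begin{remark}\label{ring}
Proposition~\ref{rigid} concerns complex solutions, and for them some restriction on $q$ is necessary. Take the cycle on eight nodes, $q=(1+\sqrt2)/2$ and $\sigma B_{vu}(2-\sqrt2)=\varepsilon$. For $j=1,2,3$, the vector $(e^{ijk\pi/4})_k$ is an eigenvector of $D$ with eigenvalue $jd$, where $d=\sqrt2\,\varepsilon bq$. For $j=1$ it lies in the kernel of $H$. Let $u_*\one$ be a synchronous equilibrium, and put $u_k=u_*+e^{ik\pi/4}e^{-dt}$ and $g=\dot u-Mu+u^3/3$. This solves \eqref{ug} for every $h$, and $\sum u_k$ is constant. The solution is not real, so it does not decide whether $\mathcal Q$ is empty.
\end{remark}

\end{document}
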